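\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\pr}{\mathbb{P}}
\newcommand{\Lang}{\mathcal{L}}
\newcommand{\Cn}{\mathrm{Cn}}
\newcommand{\sev}{\mathbin{\ddot{-}}}

\title{Belief Change based on Knowledge Measures\\ over Infinite Alphabets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\emph{Knowledge Measures} (KMs) assign to a formula the surprise it carries under a probability distribution. Straccia and Casini~\cite{SC} used them to define contraction by minimal surprise. They showed that, for a given belief over a \emph{finite} propositional alphabet, this yields exactly the AGM contractions.

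We extend this representation theorem to infinite alphabets of cardinality at most $\aleph_1$. We apply their operator, unchanged, to the finite marginals of one real-valued probability, and require each query to get the same answer on all sufficiently large finite sub-alphabets.

We prove that $(i)$ for such alphabets and any theory, the resulting operators are exactly the AGM contractions, and likewise for AGM revision and severe withdrawal; $(ii)$ for a countable alphabet, the probability can be chosen so that queries on the first $n$ letters are settled by every finite sub-alphabet containing the first $O(n)$ letters; and $(iii)$ a countable compact classical logic admits such a theorem, for a suitable system of finite sublanguages, iff its Lindenbaum algebra is finite or atomless. For alphabets larger than $\aleph_1$ we obtain only a weaker representation, in which the sub-alphabets may be chosen.
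\end{abstract}

\section{Introduction}

An agent that maintains a \emph{knowledge base} must sometimes give up what it believed. \emph{Belief Change} studies how to do so, and the AGM postulates~\cite{AGM} are its usual standard of rationality.

\emph{Knowledge Measures} (KMs)~\cite{S20,SC} quantify how much a formula says: under a probability $\pr$, a formula $\gamma$ carries $-\log_2\pr(\gamma)$ bits of surprise. Straccia and Casini~\cite{SC} joined the two subjects through their \emph{principle of minimal surprise}: to give up $\alpha$, admit the least surprising worlds in which $\alpha$ fails. Their main result \cite[Proposition~14]{SC} is that, for a given belief, the operators so obtained are exactly the AGM contractions.

That result assumes a finite alphabet, and its authors leave richer languages, including first-order ones, for future work. Their proof gives each world a probability that decreases with its rank. This breaks down over an infinite alphabet, where infinitely many worlds may have to be tied and the ranks need not even embed in the reals. Nor can finite solutions simply be glued together, because marginalisation adds probabilities while contraction compares their maxima.

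\paragraph{Contribution}
We keep the operator of~\cite{SC} and one real-valued probability, and let the finite alphabet grow. A query has the form ``does $\beta$ survive the contraction of $\alpha$?''. We ask that its answer be the same on \emph{every} sufficiently large finite sub-alphabet. This involves no enumeration of the letters, no tolerance on ties and no infinitesimals. Our results are the following.
\begin{enumerate}
\item[$(i)$] For every alphabet of cardinality at most $\aleph_1$ and every theory, these operators are exactly the AGM contractions (Proposition~\ref{main}, the main result). The theorem of~\cite{SC} is the finite case. The same holds for AGM revision and severe withdrawal.
\item[$(ii)$] For a countably infinite alphabet and $n\ge32$, every finite sub-alphabet containing the first $256n$ letters correctly answers all queries on the first $n$ letters, under the probability we construct.
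\item[$(iii)$] A countable compact classical logic has such a representation theorem, for a suitable system of finite sublanguages, iff its Lindenbaum algebra is finite or atomless. This covers countable first-order languages with infinitely many predicate symbols.
\item[$(iv)$] For infinite alphabets of any cardinality, a weaker representation holds, in which the sub-alphabets depend on the operator.
\end{enumerate}

Section~\ref{back} fixes notation. Section~\ref{km} shows how least surprise can reproduce a plausibility ranking, and Section~\ref{bc} applies this to belief change. Section~\ref{concl} discusses related work and open questions. The proofs are in the appendix.

\section{Background}\label{back}

Let $\Sigma$ be a non-empty set of propositional letters, possibly infinite, and $\Lang$ the set of formulae over it. A \emph{world} is a map $\Sigma\to\{0,1\}$. The symbols $\Delta$ and $S$ always denote \emph{finite} subsets of $\Sigma$. We write $\Lang_\Delta$ for the formulae over $\Delta$. A \emph{$\Delta$-world} is a map $\Delta\to\{0,1\}$, identified with the corresponding conjunction of literals, and $[\gamma]_\Delta$ is the set of $\Delta$-worlds satisfying $\gamma\in\Lang_\Delta$. A statement about $\Delta$ holds \emph{eventually} if there is a finite $\Delta_0$ such that it holds for all finite $\Delta\supseteq\Delta_0$.

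Over an infinite alphabet the result of a contraction need not be finitely axiomatisable. So beliefs are \emph{theories}, i.e.\ sets $K=\Cn(K)$ closed under classical consequence. The inconsistent theory $\Lang$ is allowed. A function $\alpha\mapsto K\div\alpha\subseteq\Lang$ is an \emph{AGM contraction} for $K$ if it satisfies~\cite{AGM}:
\[
\begin{array}{lll}
(\div1) & K\div\alpha\text{ is a theory} & \text{(closure)}\\
(\div2) & K\div\alpha\subseteq K & \text{(inclusion)}\\
(\div3) & \text{if }\alpha\notin K\text{, then }K\div\alpha=K & \text{(vacuity)}\\
(\div4) & \text{if }\not\models\alpha\text{, then }\alpha\notin K\div\alpha & \text{(success)}\\
(\div5) & \text{if }\alpha\equiv\beta\text{, then }K\div\alpha=K\div\beta & \text{(extensionality)}\\
(\div6) & \text{if }\beta\in K\text{, then }\alpha\to\beta\in K\div\alpha & \text{(recovery)}\\
(\div7) & (K\div\alpha)\cap(K\div\beta)\subseteq K\div(\alpha\land\beta) & \text{(conj.\ overlap)}\\
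(\div8) & \text{if }\alpha\notin K\div(\alpha\land\beta)\text{, then }K\div(\alpha\land\beta)\subseteq K\div\alpha & \text{(conj.\ inclusion)}
\end{array}
\]

A \emph{ranking} is a map $r$ from $\Lang$ to a linear order with greatest element $\infty$ such that $(i)$ equivalent formulae have the same rank; $(ii)$ $r(\gamma\lor\gamma')=\min\{r(\gamma),r(\gamma')\}$; and $(iii)$ $r(\gamma)=\infty$ iff $\gamma$ is unsatisfiable. Lower rank means more plausible.

\begin{proposition}[G\"ardenfors and Makinson~\cite{GM}]\label{gm}
A function $\div$ is an AGM contraction for $K$ iff there is a ranking $r$ such that, for all $\alpha$ and $\beta$,
\begin{equation}\label{eqr}
\beta\in K\div\alpha\iff \beta\in K\text{ and }\big(\alpha\notin K\text{, or }\models\alpha\text{, or }r(\neg\alpha)<r(\neg\alpha\land\neg\beta)\big).
\end{equation}
\end{proposition}

This is the entrenchment theorem, with ``$\alpha$ is at most as entrenched as $\beta$'' read as $r(\neg\alpha)\le r(\neg\beta)$. The original has no clause $\alpha\notin K$, and requires, for consistent $K$, that the formulae of least rank be those consistent with $K$. Neither difference matters. The clause is harmless by vacuity, and moving the formulae consistent with $K$ to a new least rank does not alter~\eqref{eqr}.

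\begin{example}[Running example]\label{exA}
Let $\Sigma$ be infinite, with $a,b,c\in\Sigma$, and let $K=\Cn(a)$. Give rank $0$ to the models of $a$, rank $2$ to the models of $\neg a\land b\land\neg c$, and rank $1$ to the other worlds. Let $r(\gamma)$ be the least rank of a model of $\gamma$. Then $K\div a=\Cn(a\lor\neg b\lor c)$.

Choosing the most probable $\neg a$-worlds of a discrete distribution cannot give this result. There are infinitely many pairwise incompatible formulae of rank $1$. Each would need a chosen model, and all these models would have the same positive probability.
\end{example}

\section{Knowledge measures over infinite alphabets}\label{km}

\subsection{Knowledge measures recap}

A \emph{probability} $\pr$ is a family of real-valued distributions on the $\Delta$-worlds, one for each $\Delta$, that agree under marginalisation. By Kolmogorov's theorem, this is the same as a countably additive probability on the product $\sigma$-algebra of $\{0,1\}^\Sigma$. We call $\pr$ \emph{regular} if every satisfiable formula has positive probability. We use regular probabilities throughout, so the $\pr$-entailment of~\cite{SC} is classical entailment. The uniform probability is denoted $\pr^u$.

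The Shannon KM of~\cite{SC} is $\kappa(\gamma)=-\log_2\pr(\gamma)$. What matters for contraction is the \emph{least surprise} of a model of $\gamma\in\Lang_\Delta$:
\begin{equation}
\boxed{\,s_\Delta(\gamma)=\min\{\kappa(w)\mid w\in[\gamma]_\Delta\}\,}
\end{equation}
with $\min\emptyset=\infty$. This is a ranking on $\Lang_\Delta$. Unlike $\kappa(\gamma)$, the value $s_\Delta(\gamma)$ depends on $\Delta$.

\subsection{Realising rankings by least surprise}

\begin{definition}
A regular probability $\pr$ \emph{realises} a ranking $r$ if, for all formulae $\gamma$ and $\gamma'$, eventually
\begin{equation}\label{eqreal}
s_\Delta(\gamma)\le s_\Delta(\gamma')\iff r(\gamma)\le r(\gamma').
\end{equation}
\end{definition}

\begin{remark}\label{remties}
The difficulty lies in ties, which must be exact whatever letters are added. Suppose the best models of two tied formulae were eventually the restrictions of two fixed worlds $x$ and $x'$. Then $\pr(x|_\Delta)=\pr(x'|_\Delta)$ for all $\Delta\supseteq\Delta_0$. By inclusion--exclusion, $\pr$ near $x$ would be a copy of $\pr$ near $x'$, although the ranking may look quite different in the two places. Our construction therefore lets the best models move with $\Delta$.
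\end{remark}

Let $\Sigma$ be infinite and fix distinct letters $p_0,p_1,\ldots$, the \emph{clock letters}. The \emph{level} of $\Delta$ is the least $N$ with $p_N\notin\Delta$. The \emph{stage} of an integer $N\ge2^{13}$ is the $k\ge12$ with $2^{k+1}\le N<2^{k+2}$. Put $n(N)=2^{k-6}$, so that $n(N)>N/256$.

A \emph{schedule} gives, for each $N\ge2^{13}$, a non-empty set $F_N$ of at most $2^{n(N)}$ worlds and a map $h_N\colon F_N\to\mathbb N$. If $\gamma$ has a model in $F_N$, let $h_N(\gamma)$ be the least value of $h_N$ on such a model. Our main technical result is that one probability can follow any schedule exactly, with no coherence assumed between different levels.

\begin{proposition}\label{sched}
For every schedule there is a regular probability with the following property. Let $\Delta$ have level $N\ge2^{13}$. Let $\gamma,\gamma'\in\Lang_\Delta$ both have models in $F_N$ and contain no $p_i$ with $i\ge n(N)$. Then
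\[
s_\Delta(\gamma)\le s_\Delta(\gamma')\iff h_N(\gamma)\le h_N(\gamma').
\]
\end{proposition}

The probability has one component for each $N$ and each $x\in F_N$. This component is divided equally between the two values of $p_N$, and the halves merge when $p_N$ is absent from $\Delta$. We arrange that it dominates when $p_N$ is the \emph{first} absent clock letter. An error-correcting code keeps different components from merging. Finally, mass that falls on one component of level $N$ is copied, in diluted form, onto the other components of that level. This makes the ties exact.

For a countable alphabet, a ranking provides a schedule directly. For $\aleph_1$ letters, a transfinite construction does so.

\begin{proposition}\label{approx}
Let $|\Sigma|=\aleph_1$ and let $r$ be a ranking. There is a schedule such that, for all satisfiable $\gamma,\gamma'$ and all sufficiently large $N$, both formulae have models in $F_N$, and $h_N(\gamma)\le h_N(\gamma')$ iff $r(\gamma)\le r(\gamma')$.
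\end{proposition}

Together these give the following.

\begin{proposition}\label{real}
If $|\Sigma|\le\aleph_1$, every ranking is realised by a regular probability. If $\Sigma=\{p_0,p_1,\ldots\}$, the probability can be chosen so that, for every $n\ge32$, \eqref{eqreal} holds whenever $\gamma,\gamma'$ use only the first $n$ letters and $\Delta$ contains the first $256n$ letters.
\end{proposition}

\begin{remark}
Replacing $\pr$ by $(1-\eta)\pr^u+\eta\pr$, with $0<\eta<1$, changes no comparison between $\Delta$-worlds. So the probability in Proposition~\ref{real} can be taken arbitrarily close to the uniform one in total variation.
\end{remark}

\section{KMs-based belief change}\label{bc}

\subsection{Contraction}

Fix a theory $K$ and a regular probability $\pr$. For each $\Delta$, let $\phi$ be a formula axiomatising $K\cap\Lang_\Delta$. By \cite[Proposition~9]{SC}, the KM-contraction of $\phi$ by $\alpha\in\Lang_\Delta$ leaves $\phi$ unchanged if $\phi\not\models\alpha$. Otherwise it adds to $[\phi]_\Delta$ all the least surprising worlds of $[\neg\alpha]_\Delta$. We use the same rule when $\phi$ is unsatisfiable. Let $K\div_\Delta\alpha$ be the set of consequences of the result in $\Lang_\Delta$. Thus, for $\alpha,\beta\in\Lang_\Delta$,
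\begin{equation}\label{eqs}
\beta\in K\div_\Delta\alpha\iff \beta\in K\text{ and }\big(\alpha\notin K\text{, or }\models\alpha\text{, or }s_\Delta(\neg\alpha)<s_\Delta(\neg\alpha\land\neg\beta)\big).
\end{equation}

\begin{definition}[KM-contraction]\label{defkm}
A regular probability $\pr$ \emph{determines} the function $\div$ for $K$ if, for all $\alpha$ and $\beta$, eventually
\begin{equation}\label{eqlim}
\boxed{\,\beta\in K\div\alpha\iff\beta\in K\div_\Delta\alpha\,}
\end{equation}
A \emph{KM-contraction} for $K$ is a function determined in this way by some regular probability.
\end{definition}

A probability determines at most one function for $K$. If $\Sigma$ is finite, it is the operator of~\cite{SC}. We can now state the main result.

\begin{proposition}[Representation]\label{main}
Let $|\Sigma|\le\aleph_1$ and let $K$ be any theory. A function $\div$ is an AGM contraction for $K$ iff it is a KM-contraction for $K$.

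Moreover, if $\Sigma=\{p_0,p_1,\ldots\}$, the probability can be chosen so that, for every $n\ge32$, \eqref{eqlim} holds whenever $\alpha,\beta$ use only the first $n$ letters and $\Delta$ contains the first $256n$ letters.
\end{proposition}

Letters that do not occur in the query are needed in general.

\begin{example}[Running example cont.]
Suppose $\div_\Delta$ contracts $a$ correctly for $\Delta=\{a,b,c\}$. Writing a bar for negation, the worlds $\bar abc$, $\bar a\bar bc$ and $\bar a\bar b\bar c$ then have a common probability $y$, and $\bar ab\bar c$ has probability $z<y$. Hence $\pr(\bar ab)=y+z<2y=\pr(\bar a\bar b)$. Over $\{a,b\}$ the operator therefore retains $a\lor\neg b$, which is not in $K\div a$. No probability is correct on both sub-alphabets.
\end{example}

Proposition~\ref{main} also covers operators that no real-valued ranking describes.

\begin{example}
Let $\Sigma=\{t_\xi\mid\xi<\omega_1\}$ and $K=\Cn(\Sigma)$. For satisfiable $\gamma$, let $r(\gamma)$ be the least $\xi$ such that $\gamma$ is consistent with $\{t_\zeta\mid\zeta\ge\xi\}$. If $\xi<\zeta$, contracting $t_\xi\land t_\zeta$ keeps $t_\zeta$. So every ranking that defines this contraction puts $\neg t_\xi$ strictly below $\neg t_\zeta$. As $\omega_1$ does not embed in $\mathbb R$, none is real-valued. Yet one real-valued probability determines the contraction.
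\end{example}

\subsection{One probability for all beliefs}

In Proposition~\ref{main}, as in \cite[Proposition~13]{SC}, the probability is chosen for a given belief. One may want all beliefs to share it. The condition for this is the contraction form of Freund and Lehmann's \emph{minimal influence} postulate~\cite{FL}:
\[
\text{(MI)}\qquad\text{if }\alpha\in K\cap K'\text{, then }\alpha\lor\beta\in K\div\alpha\text{ iff }\alpha\lor\beta\in K'\div\alpha.
\]
They showed, for revision, that it amounts to using one plausibility order for all theories; see also~\cite{AB}. Combining their argument with Proposition~\ref{real} gives the following.

\begin{proposition}\label{shared}
Let $|\Sigma|\le\aleph_1$ and let $\div$ be defined for all theories, including the inconsistent one. A single regular probability determines $\div$ for every $K$ iff $\div$ is an AGM contraction for every $K$ and satisfies \textup{(MI)}.
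\end{proposition}

\subsection{Belief revision and severe withdrawal}

From a contraction one defines a revision $\star$, by the Levi identity, and a withdrawal $\sev$:
\begin{equation}\label{eqlevi}
\begin{aligned}
\beta\in K\star\alpha&\iff\alpha\to\beta\in K\div\neg\alpha,\\
\beta\in K\sev\alpha&\iff\beta\in K\div(\alpha\land\beta)\qquad(\text{if }\not\models\alpha),
\end{aligned}
\end{equation}
with $K\sev\alpha=K$ if $\models\alpha$. As $\div$ ranges over the AGM contractions, these are exactly the AGM revisions~\cite{AGM,G} and the severe withdrawals~\cite{RP}. Applied to $\div_\Delta$, the same equations give the KM-revision and the KM-severe withdrawal of~\cite{SC}. We extend both to $\Sigma$ as in Definition~\ref{defkm}.

\begin{corollary}\label{cor}
Let $|\Sigma|\le\aleph_1$. For every theory, the AGM revisions are exactly the KM-revisions, and the severe withdrawals are exactly the KM-severe withdrawals.
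\end{corollary}

\subsection{Other logics and larger alphabets in brief}

By a \emph{compact classical logic} we mean a consistent compact logic that includes classical propositional logic and satisfies the deduction theorem. Proposition~\ref{gm} holds in this setting~\cite{GM}. The sentences modulo equivalence form a Boolean algebra $\mathcal B$, the Lindenbaum algebra. A \emph{system of finite sublanguages} is a family of finite subalgebras, directed by inclusion, whose union is $\mathcal B$. Definition~\ref{defkm} makes sense for any such system: $\Delta$ ranges over the family, and the atoms of $\Delta$ serve as the $\Delta$-worlds.

\begin{proposition}\label{logics}
For a countable compact classical logic, the following are equivalent:
\begin{enumerate}
\item for some system of finite sublanguages, every AGM contraction for every theory is a KM-contraction;
\item the Lindenbaum algebra is finite or atomless.
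\end{enumerate}
In the atomless case one may take the subalgebras generated by the finite subsets of any set of free generators.
\end{proposition}

First-order logic over a countable signature with infinitely many predicate symbols is atomless, since a consistent sentence leaves $\exists\vec x\,R(\vec x)$ undecided for any $R$ it does not mention. So the representation theorem holds there, for the systems just described. With equality and a finite signature it fails for every system, since the algebra is infinite and the description of a one-element structure is an atom.

For propositional alphabets of arbitrary size, we have a representation in which the sub-alphabets may be chosen.

\begin{proposition}\label{universal}
For every infinite $\Sigma$ there is a regular probability with the following property. For every theory $K$, a function $\div$ is an AGM contraction for $K$ iff for each $S$ there is some $\Delta\supseteq S$ such that \eqref{eqlim} holds for all $\alpha,\beta\in\Lang_S$.
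\end{proposition}

Here one probability serves all operators, so the information about $\div$ lies entirely in the choice of $\Delta$. This is why Definition~\ref{defkm} asks for \emph{all} sufficiently large $\Delta$.

\section{Conclusions, related and future work}\label{concl}

Minimal surprise under one real-valued probability characterises AGM contraction, AGM revision and severe withdrawal over every alphabet of at most $\aleph_1$ letters. Among countable compact classical logics, such a theorem holds for a suitable system of finite sublanguages exactly when the Lindenbaum algebra is finite or atomless.

\paragraph{Closely related work}
The finite operators and the finite case of Proposition~\ref{main} are due to Straccia and Casini~\cite{SC}. We know of no earlier extension of their theorem to an infinite language.

Other probabilistic representations of plausibility use different rules. With one real-valued probability, there are the big-stepped probabilities of Benferhat, Dubois and Prade~\cite{BDP} on finite spaces, and Leitgeb's stable sets~\cite{L}, which give well-ordered systems of spheres. Mierzewski~\cite{M} characterises stability-based revision on finite algebras. Lehmann and Magidor~\cite[Appendix~B]{LM} represent every rational consequence relation over a countable language, using non-standard probabilities. One can also use a family of distributions and pass to a limit~\cite{GMP,FH}, or obtain possibility measures as large deviation limits~\cite{NB}. Proposition~\ref{main} differs in using a single standard probability, allowing every ranking on up to $\aleph_1$ letters, and giving exact answers on finite sub-alphabets. Lambley and Sullivan~\cite{LS} study a related idea: ordering the points of a metric space by the probabilities of small balls around them.

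Two of our tools are classical. The code in the proof of Proposition~\ref{sched} is Gilbert's greedy code~\cite{Gil}. The proof of Proposition~\ref{approx} adapts the diagonal method used by Hausdorff and Parovi\v{c}enko~\cite{Par} to embed orders and Boolean algebras of size $\aleph_1$ into sequences modulo finite changes.

\paragraph{Future work}
We do not know whether Proposition~\ref{main} holds for more than $\aleph_1$ letters. We have not optimised the constant $256$. It would also be useful to know which AGM contractions are determined by simpler probabilities, such as product measures or Markov chains.

\appendix
\section{Proofs}

\subsection{Proof of Proposition~\ref{sched}}

\paragraph{Constants}
Let $q=3/4$ and let $I_k$ be the set of integers in $[2^k,2^{k+1})$. For $k\ge12$ put
\[
n_k=2^{k-6},\qquad d_k=2^{k-2},\qquad m_k=2^{k+2+n_k},\qquad\theta_k=q^{d_k/2}.
\]
There are at most $m_k$ pairs $(N,x)$ with $x\in F_N$ and $N$ of stage at most $k$. Since $q<2^{-2/5}$, we have $m_k^2\theta_k<2^{2k+4-1.2n_k}\le2^{-k}$. Hence
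\begin{equation}\label{small}
\sum_{k\ge12}m_k^2\theta_k\le\varepsilon:=2^{-11}.
\end{equation}

Let $\Gamma$ be the set of non-clock letters, and let $G=\{0,1\}^\Gamma$, with addition modulo $2$. A world consists of a \emph{label} in $G$ and an infinite binary word, whose position $i$ holds the value of $p_i$. If $\Gamma$ is empty, all labels below may be ignored.

\paragraph{Markers}
By Hoeffding's inequality, a Hamming ball of radius $L/4$ contains at most a fraction $e^{-L/8}$ of $\{0,1\}^L$. Take $L=2^k$ and choose words greedily, starting with the zero word. This gives at least $2^{8n_k}>m_k$ words at pairwise distance at least $d_k$. Give each pair $(N,x)$ of stage $k$ its own non-zero word from this list, its \emph{codeword}. Each codeword of stage $k$ has at least $d_k$ ones.

The \emph{marker} of a pair $(N,x)$ of stage $k$ is the binary word $u$ of length $N$ that has $x(p_i)$ at each position $i<n_k$, the codeword of $(N,x)$ on $I_k$, and $0$ elsewhere. In particular, $u$ is zero on $I_{k-1}$. We say that $u$ has stage $k$, and put
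\[
g_u=x|_\Gamma,\qquad\pi_u=1+\frac1{10(1+h_N(x))}\in(1,1.1].
\]
Let $D_N$ be the set of markers of length $N$, which is empty for $N<2^{13}$.

\paragraph{Arrays}
An \emph{array} of length $N$ is a finitely supported function $a\colon G\times\{0,1\}^N\to[0,\infty)$. Its translate by $g'\in G$ is $(T_{g'}a)(g,v)=a(g+g',v)$. An array \emph{carries} a codeword of stage $k$ if every word in its support shows that codeword on $I_k$.

A \emph{pattern} $w$ assigns bits to finitely many positions, and $|w|$ is their number. Finite words are patterns. For a pattern on positions below $N$, put
\[
a[w]=\sum_{g\in G}\ \sum_{v\text{ extending }w}a(g,v),\qquad\sigma(a,w)=q^{N-|w|}a[w].
\]
We call $\sigma(a,w)$ the \emph{score}. Translations do not change it.

For a distribution $c$ on $\{0,1\}$, let $(a\otimes c)(g,vb)=a(g,v)c(b)$. We use the point masses $\delta_b$, the fair coin $U$, and the coin $Q$ with $Q(0)=q$. For a word $v$, $a\otimes\delta_v$ appends its bits in turn. Appending $\delta_b$ multiplies the score by $1$, $0$ or $q$, according as the pattern has $b$, the other bit or nothing at the new position. Appending $U$ multiplies the score by $1/2$ or $q$.

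An array $a$ of length $N$ is \emph{balanced} if, for all $M<N$, $g\in G$ and $z\in\{0,1\}^{N-M-1}$, the number
\[
a(g+g_u,u0z)+a(g+g_u,u1z)
\]
is the same for all $u\in D_M$. For each fixed $M<N$, this condition is preserved by non-negative linear combinations, translations and appending a coin.

We define an array $B_t$ of length $|t|$ for each finite word $t$, by recursion on the length. For the empty word it is the unit mass with label $0$. Once the arrays $B_t$ of length $N$ are defined, put, for any array $a$ of length $N$,
\[
C(a)=\sum_{g\in G}\ \sum_{\substack{u,u'\in D_N\\u\ne u'}}a(g,u)\,T_{g+g_u+g_{u'}}B_{u'},
\]
and for $|t|=N$ and $b\in\{0,1\}$ put
\[
B_{tb}=B_t\otimes\delta_b+C(B_t)\otimes U.
\]
Thus $C$ copies the mass on each marker to the other markers of the same length.

\begin{lemma}\label{lemB}
For every word $t$ of length $N$:
\begin{enumerate}
\item[(a)] if $B_t[u]>0$ for some $u\in D_N$, of stage $k$, then $B_t=B_{t'}\otimes\delta_{t''}$, where $t=t't''$ and $|t'|=2^k$;
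\item[(b)] $B_t(0,t)=1$, and $B_t(g,t)=0$ for $g\ne0$;
\item[(c)] $\sigma(B_t,w)\le q$ for every pattern $w\ne t$ on positions below $N$;
\item[(d)] $B_t$ is balanced.
\end{enumerate}
\end{lemma}

\begin{proof}
We use induction on the length, the case of length $0$ being trivial. Assume the lemma for all lengths up to $M$. We first record some consequences, which hold at every such length.

By (b) and (c), all scores of $B_t$ are at most $1$. By (b), clause (a) applies when $t$ is itself a marker. So $B_u$ carries the codeword of $u$, and for $u,u'\in D_M$,
\begin{equation}\label{delta}
B_u(g,u')=\begin{cases}1&\text{if }g=0\text{ and }u'=u,\\0&\text{otherwise.}\end{cases}
\end{equation}
Substituting this in the definition of $C$, we get, for every array $a$ of length $M$ and every $u\in D_M$,
\begin{equation}\label{equalise}
\big(a+C(a)\big)(g+g_u,u)=\sum_{u'\in D_M}a(g+g_{u'},u').
\end{equation}
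The right-hand side does not depend on $u$.

Call a word $t$ of length $M$ \emph{active} if $B_t[u]>0$ for some $u\in D_M$. If $t$ is inactive, then $B_{tb}=B_t\otimes\delta_b$. If $t$ is active, then by (a) the array $B_t$ carries the codeword of $u$, and $t$ shows it too. In particular $u$ is unique. In this case $B_{tb}$ is a sum of $|D_M|$ \emph{parts}:
\begin{itemize}
\item the main part $B_t\otimes\delta_b$, which carries the codeword of $u$;
\item for each $u'\in D_M\setminus\{u\}$, a combination of translates of $B_{u'}\otimes U$ with total coefficient $B_t[u]\le1$, which carries the codeword of $u'$.
\end{itemize}
If $t$ is inactive, we say that there is only the main part. We now prove the four clauses for $tb$.

(b) Only the main part can be non-zero on the word $tb$, because the others carry different codewords. So (b) is inherited from $t$.

(c) Let $w\ne tb$. The main part has score at most $q$, by (c) for $t$ and the effect of appending $\delta_b$. Each other part has score at most $q$, because of the factor $U$. This suffices if at most one part has non-zero score. Otherwise $w$ is compatible with two codewords of stage $k$, the stage of $M$, so it omits at least $d_k$ positions of $I_k$. By (a), applied to $t$ and to the markers $u'$, each part then has score at most $q^{d_k}$. The total is at most $m_kq^{d_k}\le\varepsilon<q$.

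(d) The balance conditions below $M$ are inherited from $B_t$ and the $B_{u'}$. The condition at $M$ is \eqref{equalise} with $a=B_t$.

(a) Let $B_{tb}[u]>0$, with $u\in D_{M+1}$ of stage $k$. It suffices to show that no proper prefix of $tb$ of length at least $2^k$ is active. Suppose one is, and let $M'$ be the length of the longest. Then $M'$ has stage $k-1$ or $k$. By the description of the parts at length $M'$, every word in the support of $B_{tb}$ shows the codeword of some marker in $D_{M'}$. This applies to $u$. But $u$ is zero on $I_{k-1}$ and shows its own codeword on $I_k$, a contradiction.
\end{proof}

\paragraph{Separation}
For an array $a$, let $\widehat a=a\otimes U\otimes Q\otimes Q\otimes\cdots$. This is a finite measure on worlds. Write $\widehat a[w]$ for the mass of the worlds whose word extends the pattern $w$. For a marker $u$ of length $N$ and any pattern $w$, put $V_u(w)=q^{N-|w|}\widehat{B_u}[w]$. Then
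\begin{equation}\label{V}
V_u(w)=\sigma(B_u,w_{<N})\cdot(2/3)^{i}\cdot(1/3)^{j},
\end{equation}
where $w_{<N}$ is the restriction of $w$ to positions below $N$, $i$ is $1$ if $w$ assigns position $N$ and $0$ otherwise, and $j$ is the number of ones of $w$ after position $N$.

Say that $w$ is \emph{centred on} $u$ if $w_{<N}=u$ and $i=j=0$. By Lemma~\ref{lemB}, $V_u(w)=1$ in this case, and $V_u(w)\le q$ otherwise.

\begin{lemma}\label{lemV}
Let $w$ be a pattern.
\begin{enumerate}
\item[(a)] If $u$ has stage $k$ and $V_u(w)>\theta_k$, then $V_{u'}(w)\le\theta_k$ for every other marker $u'$ of stage at most $k$.
\item[(b)] After deleting at most one term, the sum of $V_u(w)$ over all markers is at most $\varepsilon$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By \eqref{V} and Lemma~\ref{lemB}(a), $w$ omits fewer than $d_k/2$ positions of $I_k$ and agrees with the codeword of $u$ on the rest of $I_k$. If $u'$ has stage $k$, then $w$ contradicts its codeword, so $V_{u'}(w)=0$.

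Suppose $u'$ has lower stage. The pattern $w$ has more than $d_k/2$ ones in $I_k$. By Lemma~\ref{lemB}(a), the words in the support of $B_{u'}$ are zero at all positions of $I_k$ below $|u'|$. So either $V_{u'}(w)=0$, or all these ones lie at positions $\ge|u'|$. In the latter case at least $d_k/2$ of them lie after position $|u'|$, and $V_{u'}(w)\le3^{-d_k/2}\le\theta_k$.

(b) Call $u$ \emph{heavy} if $V_u(w)>\theta_k$, where $k$ is its stage. Then $w$ assigns a position of $I_k$, so only finitely many markers are heavy. If there are any, delete one of greatest stage. By (a), and because $\theta_k$ decreases with $k$, no remaining marker is heavy. The remaining sum is at most $\sum_km_k\theta_k\le\varepsilon$.
\end{proof}

\paragraph{The measure}
Define arrays $\lambda_N$ and $A_N$ of length $N$ by $\lambda_0=0$ and
\[
A_N=C(\lambda_N)+q^N\sum_{u\in D_N}\pi_uT_{g_u}B_u,\qquad\lambda_{N+1}=\lambda_N\otimes Q+A_N\otimes U.
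\]
Let $\mu=\sum_N\widehat{A_N}$. By induction,
\begin{equation}\label{partial}
\sum_{M<N}\widehat{A_M}=\lambda_N\otimes Q\otimes Q\otimes\cdots.
\end{equation}
Each $A_N$ is a non-negative combination of translates of the arrays $B_u$, so it is balanced. In $C(\lambda_N)$, the translates of $B_u$ have total coefficient $q^Ne_u$, where
\[
e_u=q^{-N}\sum_{u'\in D_N\setminus\{u\}}\lambda_N[u'].
\]
Consequently, for every pattern $w$,
\begin{equation}\label{mass}
\widehat{A_N}[w]=q^{|w|}\sum_{u\in D_N}(\pi_u+e_u)V_u(w).
\end{equation}

We claim that $e_u\le2\varepsilon$ for every marker $u$. Let $u\in D_N$ have stage $k$, and assume the claim for shorter markers. For $u'\in D_N$ we have $V_{u'}(u')=1>\theta_k$. So \eqref{partial}, \eqref{mass} and Lemma~\ref{lemV}(a) give
\[
q^{-N}\lambda_N[u']=\sum_{M<N}\ \sum_{v\in D_M}(\pi_v+e_v)V_v(u')\le2m_k\theta_k.
\]
Hence $e_u\le2m_k^2\theta_k\le2\varepsilon$ by \eqref{small}, as claimed. Taking the empty pattern in \eqref{mass} and using Lemma~\ref{lemV}(b), we see that $\mu$ has total mass at most $2(1+\varepsilon)$. It is clearly non-zero.

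\paragraph{The most probable $\Delta$-worlds}
Let $\Delta$ have level $N\ge2^{13}$, and let $\nu$ be the number of its clock letters. The \emph{peak} of $u\in D_N$ is the $\Delta$-world that agrees with $g_u$ on $\Delta\cap\Gamma$, agrees with $u$ on $p_0,\ldots,p_{N-1}$, and is $0$ on the other clock letters of $\Delta$.

\medskip
\noindent\emph{Claim 1. The peak of $u$ has $\mu$-mass $q^\nu\pi_u+R$, where $R\ge0$ does not depend on $u\in D_N$.}

Let $G_\Delta$ be the set of labels that vanish on $\Delta\cap\Gamma$. Since $p_N\notin\Delta$, \eqref{partial} shows that the terms $\widehat{A_M}$ with $M\le N$ contribute
\[
q^{\nu-N}\sum_{g\in G_\Delta}(\lambda_N+A_N)(g+g_u,u).
\]
By \eqref{delta} and \eqref{equalise}, this equals
\[
q^\nu\pi_u+q^{\nu-N}\sum_{g\in G_\Delta}\ \sum_{u'\in D_N}\lambda_N(g+g_{u'},u').
\]
A term with $M>N$ contributes a factor independent of $u$, coming from the positions $\ge M$, times
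\[
\sum_{g\in G_\Delta}\sum_z\big(A_M(g+g_u,u0z)+A_M(g+g_u,u1z)\big).
\]
Here $z$ ranges over the words on positions $N+1,\ldots,M-1$ that are zero on the clock letters of $\Delta$. This sum is independent of $u$ because $A_M$ is balanced. Claim~1 follows.

\medskip
\noindent\emph{Claim 2. A $\Delta$-world $y$ that is not a peak has $\mu$-mass less than $q^\nu$.}

Let $w$ be the pattern of $y$ on the clock letters, so $|w|=\nu$. By Lemma~\ref{lemV}(b), the terms $C(\lambda_M)$ of all the $A_M$ together contribute at most
\[
q^\nu\sum_ue_uV_u(w)\le2\varepsilon(1+\varepsilon)q^\nu.
\]
For a marker $u$ of any length, the term $q^{|u|}\pi_uT_{g_u}B_u$ contributes at most $q^\nu\pi_uV_u(w)$. If $w$ is centred on $u$, then $|u|=N$, and $y$ must differ from $g_u$ on $\Delta\cap\Gamma$, since it is not a peak. The contribution is then $0$, by Lemma~\ref{lemB}(b). If $w$ is not centred on $u$, then $V_u(w)\le q$. Using Lemma~\ref{lemV}(b) again,
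\[
\mu(y)\le\big(1.1(q+\varepsilon)+2\varepsilon(1+\varepsilon)\big)q^\nu<0.83\,q^\nu.
\]
This proves Claim~2.

\medskip
Now let $\gamma$ be as in the proposition. If $u$ is the marker of $(N,x)$, its peak agrees with $x$ on all the letters of $\gamma$. So the peak satisfies $\gamma$ iff $x$ does. By the two claims, the greatest $\mu$-mass of a world in $[\gamma]_\Delta$ is
\[
q^\nu\Big(1+\frac1{10(1+h_N(\gamma))}\Big)+R,
\]
which is a strictly decreasing function of $h_N(\gamma)$. Let $\pr$ be the average of $\pr^u$ and the normalisation of $\mu$. It is regular, and it orders the $\Delta$-worlds as $\mu$ does. So it has the required property. \qed

\subsection{Proof of Proposition~\ref{approx}}

Let $H_N=2^{n(N)/2}$, which tends to infinity. Let $\Lambda$ be the linear order of the ranks of satisfiable formulae, so $|\Lambda|\le\aleph_1$.

\paragraph{Step 1: the ranks}
We construct integer functions $f_\ell$, for $\ell\in\Lambda$, such that $1\le f_\ell(N)\le H_N$, and $f_{\ell'}(N)-f_\ell(N)\to\infty$ whenever $\ell<\ell'$.

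Adjoin a least element with function $0$ and a greatest element with function $H_N$, and maintain the divergence condition for these too. Enumerate $\Lambda$ in order type at most $\omega_1$. When $\ell$ is reached, only countably many functions have been defined. List those of the elements below $\ell$ as $a_1=0,a_2,\ldots$, and those above $\ell$ as $b_1=H_N,b_2,\ldots$, with repetitions if needed. Choose $N_1<N_2<\cdots$ such that
\[
\min_{i\le m}b_i(N)-\max_{i\le m}a_i(N)\ge2m\qquad\text{for all }N\ge N_m.
\]
Put $f_\ell(N)=m+\max_{i\le m}a_i(N)$ for $N_m\le N<N_{m+1}$, and $f_\ell(N)=1$ for $N<N_1$. This preserves the conditions. We write $f_\gamma$ for $f_{r(\gamma)}$.

\paragraph{Step 2: the worlds}
We construct worlds $x_{N,i,j}$, for $f_\top(N)\le i\le H_N$ and $1\le j\le H_N$, such that for every satisfiable $\gamma$:
\begin{enumerate}
\item[(A)] for all large $N$, $x_{N,i,j}\models\gamma$ implies $i\ge f_\gamma(N)$;
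\item[(B)] for each $m$, for all large $N$ and all $i$ with $f_\gamma(N)\le i\le H_N$, at least $m$ indices $j$ have $x_{N,i,j}\models\gamma$.
\end{enumerate}
Enumerate $\Sigma$ in order type $\omega_1$ and assign values one letter at a time, maintaining (A) and (B) for the formulae in the letters already treated. They hold for $\top$. Nothing is needed at limit steps, since formulae are finite.

Let $t$ be the next letter. The treated letters form a countable set, the union of finite sets $S_1\subseteq S_2\subseteq\cdots$. Choose $N_1<N_2<\cdots$ such that, for all $N\ge N_m$:
\begin{itemize}
\item for every $S_m$-world, the implication in (A) holds at $N$, and the counts in (B) are at least $2m$;
\item the values $f_\gamma(N)$, for satisfiable $\gamma$ over $S_m\cup\{t\}$, are ordered as the ranks $r(\gamma)$ are.
\end{itemize}
For $N<N_1$ assign $t$ arbitrarily. For $N_m\le N<N_{m+1}$, consider each $i$ and each $S_m$-world $w$. Call a literal $L\in\{t,\neg t\}$ \emph{allowed} if $i\ge f_{w\land L}(N)$. If some $x_{N,i,j}$ satisfies $w$, then
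\[
i\ge f_w(N)=\min\{f_{w\land t}(N),f_{w\land\neg t}(N)\},
\]
so some literal is allowed. Divide the indices $j$ with $x_{N,i,j}\models w$ as evenly as possible among the allowed literals, and assign $t$ accordingly.

Let $\gamma$ be satisfiable and over $S_m\cup\{t\}$, and let $N_m\le N<N_{m+1}$. Then $f_\gamma(N)$ is the least of the values $f_{w\land L}(N)$ over the models $w\land L$ of $\gamma$. If $x_{N,i,j}\models\gamma$, it satisfies such a model with $L$ allowed, so $i\ge f_\gamma(N)$. Conversely, let $f_\gamma(N)\le i\le H_N$, and take a model $w\land L$ attaining the minimum. Then $L$ is allowed and $i\ge f_w(N)$. So at least $2m$ indices $j$ satisfy $w$, and at least $m$ of them receive $L$. Every formula in $t$ and the treated letters is over $S_m\cup\{t\}$ for all large $m$. Hence (A) and (B) are maintained.

Finally, let $F_N$ be the set of the worlds $x_{N,i,j}$. It is non-empty and has at most $H_N^2=2^{n(N)}$ elements. Let $h_N(x)$ be the least $i$ such that $x=x_{N,i,j}$ for some $j$. By (A) and (B), for each satisfiable $\gamma$ and all large $N$, $\gamma$ has a model in $F_N$ and $h_N(\gamma)=f_\gamma(N)$. Step~1 now gives the result. \qed

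\subsection{The remaining proofs}

\begin{proof}[Proof of Proposition~\ref{real}]
By regularity, both $s_\Delta$ and $r$ take the value $\infty$ exactly on unsatisfiable formulae. So only satisfiable $\gamma,\gamma'$ matter. If $\Sigma$ is finite, give the worlds positive probabilities that are a strictly decreasing function of their rank.

If $\Sigma=\{p_0,p_1,\ldots\}$, take all letters as clock letters. Let $S_N$ be the set of the first $n(N)$ letters, and let $F_N$ consist of the $2^{n(N)}$ worlds that are $0$ outside $S_N$. Let $h_N(x)$ be the number of distinct ranks of $S_N$-worlds that are smaller than $r(x|_{S_N})$. Then $h_N$ and $r$ order the satisfiable formulae over $S_N$ in the same way. Apply Proposition~\ref{sched}. If $n\ge32$ and $\Delta$ contains the first $256n$ letters, its level $N$ is at least $256n\ge2^{13}$, and $n(N)>n$. So \eqref{eqreal} holds for formulae in the first $n$ letters.

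If $|\Sigma|=\aleph_1$, apply Proposition~\ref{sched} to the schedule of Proposition~\ref{approx}. Given $\gamma,\gamma'$, choose $N^*\ge2^{13}$ such that, for all $N\ge N^*$, the conclusion of Proposition~\ref{approx} holds and the clock letters of $\gamma,\gamma'$ have indices below $n(N)$. Then \eqref{eqreal} holds whenever $\Delta$ contains $p_0,\ldots,p_{N^*-1}$ and the letters of $\gamma,\gamma'$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{main}]
Let $\div$ be an AGM contraction. Take $r$ from Proposition~\ref{gm} and realise it by Proposition~\ref{real}. Apply \eqref{eqreal} to $\gamma=\neg\alpha\land\neg\beta$ and $\gamma'=\neg\alpha$. It shows that the right-hand sides of \eqref{eqr} and \eqref{eqs} eventually agree. So $\div$ is a KM-contraction, and the bound $256n$ carries over.

Conversely, let $\div$ be a KM-contraction. By \eqref{eqs} and Proposition~\ref{gm}, each $\div_\Delta$ is an AGM contraction for $K\cap\Lang_\Delta$. A violation of a postulate by $\div$ would be witnessed by the truth values of finitely many statements $\beta\in K\div\alpha$; for closure this uses compactness. Choose $\Delta$ containing all the letters involved, such that \eqref{eqlim} holds for these statements. Then $\div_\Delta$ would violate the same postulate, a contradiction.
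\end{proof}

\begin{proof}[Proof of Proposition~\ref{shared}]
Suppose one probability determines $\div$ for all $K$. The AGM postulates hold by Proposition~\ref{main}. If $\alpha\in K$, then by \eqref{eqs}, $\alpha\lor\beta\in K\div_\Delta\alpha$ iff $\models\alpha$ or $s_\Delta(\neg\alpha)<s_\Delta(\neg\alpha\land\neg\beta)$. This condition does not involve $K$, which gives (MI).

Conversely, let $r$ satisfy \eqref{eqr} for the inconsistent theory $\Lang$. Let $\alpha\in K$. By closure, inclusion and recovery, $\beta\in K\div\alpha$ iff $\beta\in K$ and $\alpha\lor\beta\in K\div\alpha$. By (MI), the last condition is equivalent to $\alpha\lor\beta\in\Lang\div\alpha$, which holds iff $\models\alpha$ or $r(\neg\alpha)<r(\neg\alpha\land\neg\beta)$. Together with vacuity, this shows that the same $r$ satisfies \eqref{eqr} for every $K$. A probability realising $r$ therefore determines $\div$ for every $K$.
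\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
An AGM revision or severe withdrawal arises from an AGM contraction through \eqref{eqlevi}. Each query about it is a single query about that contraction, or about $K$. So the probability from Proposition~\ref{main} determines it. Conversely, a violation of a revision or severe withdrawal postulate is again witnessed by finitely many membership statements. So the second part of the proof of Proposition~\ref{main} applies.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{logics}]
If $\mathcal B$ is finite, use the system $\{\mathcal B\}$, and give the atoms positive probabilities that are a strictly decreasing function of their rank. A countable atomless Boolean algebra is free on countably infinitely many generators~\cite{Kop}. Treating free generators as letters, Proposition~\ref{main} applies.

Now let $\mathcal B$ be infinite, with an atom $a$. Every infinite Boolean algebra has infinitely many pairwise disjoint non-zero elements~\cite{Kop}, and $a$ meets at most one of them. So there are pairwise incompatible consistent sentences $b,c_1,c_2,\ldots$, all incompatible with $a$. Put $r(\gamma)=0$ if $\gamma\land\neg a$ is consistent, $r(\gamma)=1$ if $\gamma\equiv a$, and $r(\gamma)=\infty$ otherwise. This is a ranking. Let $K=\Cn(b)$ and define $\div$ by \eqref{eqr}. For each $i$, the sentence $\alpha_i=\neg(a\lor c_i)$ is a non-tautological member of $K$, and $\neg a\in K\div\alpha_i$.

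Suppose a regular $\pr$ determines $\div$, for some system. By \eqref{eqs}, for each $i$ there is a $\Delta$ containing $a$ and $c_i$ with $s_\Delta(a\lor c_i)<s_\Delta(a)$. As $a$ is an atom of $\Delta$, some atom of $\Delta$ below $c_i$ is more probable than $a$. Hence $\pr(c_i)>\pr(a)>0$ for all $i$. This is impossible for infinitely many incompatible sentences.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{universal}]
Partition $\Sigma$ into sets $\Sigma_0,\Sigma_1,\ldots$, each of cardinality $|\Sigma|$. An \emph{$n$-task} is a pair $(S,\pi)$, where $S\subseteq\Sigma_0\cup\cdots\cup\Sigma_n$ is finite and $\pi$ maps the $S$-worlds to positive integers. There are $|\Sigma|$ such tasks. Reserve for them pairwise disjoint infinite sets of letters in $\Sigma_{n+1}$.

Let the letters of $\Sigma_0$ be independent fair coins. Suppose $\pr$ is defined and regular over $\Sigma_0\cup\cdots\cup\Sigma_n$. For each $n$-task $(S,\pi)$, choose $j$ so large that
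\[
b(w)=\tfrac34\big(\pi(w)/\pr(w)\big)^{1/j}\in(\tfrac12,1)
\]
for all $S$-worlds $w$, and select $j$ of its reserved letters. Conditionally on the earlier letters, let the letters of $\Sigma_{n+1}$ be independent. A letter selected for $(S,\pi)$ is false with probability $b(w)$, where $w$ is the true $S$-world. The other letters are fair. Finitely many new letters depend on only finitely many earlier ones, so this extends $\pr$ to a regular probability. Continue for all $n$.

Let $\div$ be an AGM contraction with ranking $r$, and let $S$ be given. Take a task $(S,\pi)$ in which $\pi(w)$ is a strictly decreasing function of $r(w)$. Let $\Delta$ consist of $S$ and the $j$ letters selected for this task. The most probable $\Delta$-world extending $w$ has probability $\pr(w)b(w)^j=(3/4)^j\pi(w)$. So $s_\Delta$ and $r$ order $\Lang_S$ in the same way, and \eqref{eqlim} holds for all $\alpha,\beta\in\Lang_S$.

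The converse follows as in the proof of Proposition~\ref{main}, taking for $S$ the letters involved in a supposed violation of a postulate.
\end{proof}

\end{document}
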